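# Arithmetic Minimax Rates for Isotropic Block Bandable Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Block bandable matrices were introduced by Li, Ding and Dy as a relaxation of isotropic covariance models on a planar grid. We determine how far their estimation rates can be improved when the covariance does depend only on Euclidean distance. Suppose that $n$ independent Gaussian fields are observed on a rectangle of $p$ sites of the square lattice, with covariances bounded by a multiple of $\mathrm{distance}^{-\alpha}$. Assume that both sides of the rectangle exceed an explicit power of $N=np$. For $\alpha>1$, the minimax squared Frobenius risk per site has order
$$N^{-1+1/\alpha}(\log N)^{2^{1/\alpha-1}-1},$$
and no deterministic monotone taper of the distance-averaged sample covariance attains it. For $\alpha>2$, the minimax squared operator norm risk has order $N^{-(\alpha-2)/(\alpha-1)}$ times an explicit power of $\log N$. That power is zero exactly when $\alpha2^{1/\alpha}\le4$, so there is a phase transition at $\alpha\approx3.227$. The exponents come from the arithmetic of sums of two squares.

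**Keywords:** covariance estimation, minimax lower bounds, isotropy, lattice points on circles

## 1. Introduction

A large covariance matrix can be estimated accurately when its entries are known to decay. For variables arranged on a line, banding and tapering exploit this decay (Bickel and Levina, 2008), and tapering is minimax rate optimal (Cai et al., 2010). Under stationarity, the effective sample size rises from $n$ to $N=np$, and the operator norm rate becomes a power of $(\log N)/N$ (Cai et al., 2013).

For a planar grid, Li et al. (2017) proposed block bandable matrices and a double tapering estimator. They motivate the class as a generalization of isotropic models, and their first example is a function of distance. Later work gives minimax rates for nonstationary classes in several dimensions (Al-Ghattas et al., 2024; Sun et al., 2026). Verzelen (2010) obtains minimax results for stationary Gaussian Markov fields, including those invariant under the finitely many symmetries of the lattice. Wang and Ghosh (2023) prove consistency of a sieve estimator of an isotropic covariance function. We know of no earlier minimax rate, in either matrix norm, for decaying lattice covariances under full Euclidean isotropy.

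On a line, isotropy adds nothing to stationarity. On the square lattice, it ties together all the lags on each circle, and the number of such lags varies irregularly with the radius. A distant circle with many lattice points can therefore be worth estimating when a nearer one is not.

In this paper, we prove matching upper and lower bounds for Gaussian data on sufficiently large grids, as specified in conditions (F) and (O) below. Write $L=\log N$ and $\tau=2^{1/\alpha-1}$. The rates are as follows.

| Class | Squared Frobenius risk per site, $\alpha>1$ | Squared operator risk, $\alpha>2$ |
|---|---|---|
| Stationary | $N^{-1+1/\alpha}$ | $N^{-\frac{\alpha-2}{\alpha-1}}L^{\frac{\alpha-2}{\alpha-1}}$ |
| Isotropic | $N^{-1+1/\alpha}L^{\tau-1}$ | $N^{-\frac{\alpha-2}{\alpha-1}}L^{\frac{(\alpha\tau-2)_+}{\alpha-1}}$ |

The first row is the planar analogue of the Toeplitz theory, and the second is our main result. Isotropy improves both rates, but never by a power of $N$. For $2<\alpha\le\alpha_*\approx3.227$, it removes the logarithm from the operator norm rate altogether.

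## 2. Isotropic Block Bandable Covariance Estimation

We begin with the parameter class and its expansion over circles, and then construct one estimator for each loss.

### 2.1. Isotropic Block Bandable Covariance

Index the variables by $\{1,\dots,p_1\}\times\{1,\dots,p_2\}$, and let $p=p_1p_2$. We observe independent $X_1,\dots,X_n\sim\mathcal N(0,\Sigma)$. With $|h|$ the Euclidean length, define
$$
\mathscr I_\alpha(M)=\Big\{\Sigma\succeq0:\ \Sigma_{xy}=\sigma(x-y),\ \sigma(h)\text{ depends only on }|h|,\ \sigma(0)\le1,\ |\sigma(h)|\le M|h|^{-\alpha}\text{ for }h\ne0\Big\}.\tag{1}
$$
These matrices satisfy the decay condition of Li et al. (2017) with $\alpha=\beta$. We replace their blockwise eigenvalue condition by $\sigma(0)\le1$. As in their class, $\sigma$ need not be smooth or monotone.

We use one condition for each loss:

- **(F)** $\alpha>1$, and $p_1\wedge p_2\ge N^\kappa$ for a fixed $\kappa>1/(2\alpha)$.
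- **(O)** $\alpha>2$, and $p_1\wedge p_2\ge N^\kappa$ for a fixed $\kappa>1/(2\alpha-2)$.

Both allow a single observation on a square grid. Throughout, $N$ is sufficiently large. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,M,\kappa$.

Let $r(m)=\#\{h\in\mathbb Z^2:|h|^2=m\}$ and $\mathcal Q=\{m\ge1:r(m)>0\}$. Sums over $m$ run over $\mathcal Q$. We often use the divisor bound $r(m)\le m^{o(1)}$. With $\mathrm e(x)=\exp(2\pi ix)$, the functions
$$
\phi_m(\theta)=r(m)^{-1/2}\sum_{|h|^2=m}\mathrm e(h\cdot\theta)
$$
are real, even and orthonormal on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. We write $\|\theta\|_{\mathbb T}$ for the distance to the nearest integer point and $\|\cdot\|$ for the operator norm.

For a real even function $f=\sum_hf_h\mathrm e(h\cdot\theta)$, let $T(f)$ be the $p\times p$ matrix $(f_{x-y})$. The lag $h$ occurs $p(h)=(p_1-|h_1|)_+(p_2-|h_2|)_+$ times in it. We have
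$$
\|T(f)\|\le\|f\|_\infty,\qquad \|T(f)\|_F^2=\sum_hp(h)f_h^2\le p\|f\|_2^2.\tag{2}
$$
Call $h$ *admissible* if $|h|\le(p_1\wedge p_2)/2$. In that case $p(h)\ge p/4$.

Each $\Sigma\in\mathscr I_\alpha(M)$ equals $T(f)$ with
$$
f=\mu_0+\sum_m\mu_m\phi_m,\qquad |\mu_m|\le Mb_m,\qquad b_m=\sqrt{r(m)}\,m^{-\alpha/2}.\tag{3}
$$
The circles that can carry a signal of size $t$ are
$$
S(t)=\{m\in\mathcal Q:b_m\ge t\},\qquad D(t)=|S(t)|.
$$
By the divisor bound, their radii are at most $t^{-1/\alpha-o(1)}$ as $t\to0$.

*Remark on the nonstationary benchmark.* Suppose that the decay condition of Li et al. (2017), with $\alpha=\beta$, is read as holding at every nonzero lag, and that the variances are bounded. Double banding at width $k\asymp n^{1/(2\alpha)}$ then has squared Frobenius risk per site $O(k^2/n+k^{2-2\alpha})=O(n^{-1+1/\alpha})$ for every $p$. Under this reading, the rate in their Corollary 7, which grows with $p$, is not sharp for $p\gg n^{1/\alpha}$. Nothing below relies on that corollary.

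### 2.2. Circle Selection Estimation

Let $\tilde\Sigma=n^{-1}\sum_iX_iX_i^\top$. We average over equal lags (Guyon, 1982) and then over equal distances, as is customary for variograms (Cressie, 1993):
$$
\tilde\mu_m=\frac1{\sqrt{r(m)}}\sum_{|h|^2=m}\frac1{p(h)}\sum_{x-y=h}\tilde\Sigma_{xy}.
$$
This is unbiased for $\mu_m$ on admissible circles, including $m=0$. For the Frobenius norm, define
$$
\hat\Sigma_F=T\Big(\tilde\mu_0+\sum_{m\in S(N^{-1/2})}\tilde\mu_m\phi_m\Big).\tag{4}
$$

For the operator norm, the selected circles depend on the frequency. Put
$$
K=N^{\frac1{2\alpha-2}},\qquad t_*=\Big(\frac{L^{2-\tau}}N\Big)^{\frac\alpha{2\alpha-2}},\qquad w_m=1\wedge\frac{b_m}{t_*},\qquad W=\sum_{m\le K^2}w_m,
$$
and define the deterministic set
$$
\mathfrak M=\Big\{\theta:\sum_{m\le K^2}w_m\phi_m(\theta)^2>2W+K^2/L\Big\}.
$$
On $\mathfrak M$ we keep every circle of radius at most $K$. Elsewhere we keep only those that also belong to $S(t_*)$:
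$$
\hat\Sigma_O=T(\hat f),\qquad \hat f(\theta)=\tilde\mu_0+\sum_{m\le K^2}\tilde\mu_m\phi_m(\theta)\,\mathbf 1\{\theta\in\mathfrak M\text{ or }b_m\ge t_*\}.\tag{5}
$$
Under (F), the circles in $S(N^{-1/2})$ are admissible. Under (O), so are those in $S(t_*)$ and those of radius at most $K$. Either estimator can be replaced by a nearest point of (1), which makes it positive semidefinite and at most doubles its error.

## 3. Statistical Error

We first bound the risks of (4) and (5), and then show that no estimator has a better rate.

### 3.1. Upper Bound

Three facts about lattice circles are needed. The first, proved in Appendix A, is the source of the exponent $\tau$.

**Lemma 1 (Number of useful circles)** *Let $\alpha>1$, and fix $s>2/\alpha$. As $t\to0$,*
$$
D(t)\asymp t^{-2/\alpha}\big(\log(1/t)\big)^{\tau-1},\qquad \sum_{b_m<t}b_m^s\le C_s\,t^sD(t).
$$

In particular, $D_*=D(t_*)$ satisfies
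$$
t_*^2D_*\asymp\frac LN,\qquad t_*^2D_*^2\asymp\frac{D_*L}N\asymp N^{-\frac{\alpha-2}{\alpha-1}}L^{\frac{\alpha\tau-2}{\alpha-1}},\qquad\text{while}\quad K^{4-2\alpha}=\frac{K^2}N=N^{-\frac{\alpha-2}{\alpha-1}}.\tag{6}
$$

The second fact, proved in Appendix B, shows that $\mathfrak M$ is very small. It holds for arbitrary weights.

**Lemma 2 (Large values)** *Let $K\ge3$, $0<\delta\le1$, $0\le w_m\le1$ and $W=\sum_{m\le K^2}w_m$. The set on which*
$$\sum_{m\le K^2}w_m\phi_m(\theta)^2>2W+\delta K^2$$
*can be covered by $C(\delta^{-1}\log K)^{28}$ balls of radius $1/K$.*

A union bound over these balls would still cost a factor $\log\log N$. The third fact, proved in Appendix C, removes that factor. Define the height of a frequency by
$$
H(\theta)=\min_{q\ge1}\big\{2+q+K\operatorname{dist}(\theta,q^{-1}\mathbb Z^2)\big\},
$$
where $q$ runs over the positive integers.

**Lemma 3 (Decay with height)** *For large $K$ and every $\theta$,*
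$$
\sum_{m\le K^2}\phi_m(\theta)^2\le\frac{CK^2}{\log\big(H(\theta)\wedge\log K\big)}.
$$

These lemmas give the following theorem, proved in Appendix D.

**Theorem 4 (Upper Bound)** *Under (F) and (O), respectively,*
$$
\sup_{\mathscr I_\alpha(M)}\mathbb E\frac1p\|\hat\Sigma_F-\Sigma\|_F^2\lesssim N^{-1+1/\alpha}L^{\tau-1},\qquad
\sup_{\mathscr I_\alpha(M)}\mathbb E\|\hat\Sigma_O-\Sigma\|^2\lesssim\frac{K^2+D_*L}N.
$$

### 3.2. Lower Bound

We perturb the identity. Let $\mathbb P_f$ be the law of the sample when $\Sigma=T(f)$. If $\|f-1\|_\infty\le1/2$, the eigenvalues $\lambda_j$ of $T(f-1)$ lie in $[-1/2,1/2]$. Hence, by (2),
$$
KL(\mathbb P_f,\mathbb P_1)=\frac n2\sum_j\{\lambda_j-\log(1+\lambda_j)\}\le\frac n2\sum_j\lambda_j^2\le\frac N2\|f-1\|_2^2.\tag{7}
$$

**Lemma 5 (Fano)** *Let $R\ge16$. Let $f_1,\dots,f_R$ be real even functions with $\|f_j-1\|_\infty\le1/2$ and $N\|f_j-1\|_2^2\le\frac12\log R$. If the matrices $T(f_j)$ are pairwise at least $2s$ apart in some norm, then every estimator has squared risk at least $s^2/2$ in that norm at one of them.*

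**Proof** By (7), the mutual information between a uniform index and the sample is at most $\frac14\log R$. By Fano's inequality (Tsybakov, 2008), any rule for recovering the index errs with probability at least $1-\frac14-\log2/\log R\ge\frac12$. Apply this to the rule that picks the matrix nearest to the estimate. ∎

The next lemma preserves positive definiteness even when the decay bound is not summable.

**Lemma 6** *Fix $a>0$. Let the real numbers $c_m$, $m\le N^2$, satisfy $\sum_mc_m^2r(m)\le N^{-a}$. For large $N$, at least half of all sign vectors $\epsilon$ satisfy $\|\sum_m\epsilon_mc_m\phi_m\|_\infty\le1/2$.*

**Proof** Take uniform random signs. Since $\phi_m^2\le r(m)$, Hoeffding's inequality shows that the sum exceeds $1/4$ in modulus at a given point with probability at most $2\exp(-N^a/32)$. Its gradient is $O(N^2)$. A union bound over a net of $O(N^4)$ points completes the proof. ∎

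**Theorem 7 (Lower Bound)** *Under (F) and (O), respectively,*
$$
\inf_{\hat\Sigma}\sup_{\mathscr I_\alpha(M)}\mathbb E\frac1p\|\hat\Sigma-\Sigma\|_F^2\gtrsim N^{-1+1/\alpha}L^{\tau-1},\qquad
\inf_{\hat\Sigma}\sup_{\mathscr I_\alpha(M)}\mathbb E\|\hat\Sigma-\Sigma\|^2\gtrsim\frac{K^2+D_*L}N.
$$
*Both bounds hold over the subclass with unit diagonal and spectrum in $[1/2,3/2]$.*

**Proof** Let $0<\gamma\le M$ be a sufficiently small constant.

*Frobenius norm.* We use a hyperrectangle, as in Donoho et al. (1990). Put $t=N^{-1/2}$ and $D=D(t)$, and let
$$f_\epsilon=1+\gamma t\sum_{m\in S(t)}\epsilon_m\phi_m.$$
Since $t^2\sum_{S(t)}r(m)\le N^{-1+1/\alpha+o(1)}$, Lemma 6 gives $\|f_\epsilon-1\|_\infty\le1/2$ for at least half of the sign vectors. For these, $T(f_\epsilon)\in\mathscr I_\alpha(M)$.

A Hamming ball of radius $D/4$ contains at most $2^D\exp(-D/8)$ points. We can therefore choose $R\ge\frac12\exp(D/8)$ of these sign vectors at mutual distance at least $D/4$. They satisfy
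$$
N\|f_\epsilon-1\|_2^2=\gamma^2D,\qquad p^{-1}\|T(f_\epsilon)-T(f_{\epsilon'})\|_F^2\ge\gamma^2D/(4N).
$$
Lemma 5 gives risk at least $cD/N$, and Lemma 1 gives the first claim.

*Operator norm, the term $K^2/N$.* Fix a smooth radial positive definite function $\psi$ on $\mathbb R^2$, supported in the open unit disc, with $0\le\psi\le\psi(0)=1$. A normalized self-convolution of a nonnegative radial bump will do. Compare the identity with the matrix $\Sigma_1$ given by
$$
\sigma_1(h)=\gamma K^{-\alpha}\psi(h/K)+(1-\gamma K^{-\alpha})\psi(h).\tag{8}
$$
Both belong to (1), and $\sum_{h\ne0}\sigma_1(h)\asymp K^{2-\alpha}\to0$. By (7), the divergence is at most $CNK^{2-2\alpha}=C$. Testing on the constant vector gives $\|\Sigma_1-I\|\ge\frac14\sum_{h\neq0}\sigma_1(h)$. Le Cam's two-point bound (Tsybakov, 2008) gives risk at least $cK^{4-2\alpha}=cK^2/N$.

*Operator norm, the term $D_*L/N$.* We hide a peak at an unknown frequency $\xi$. Translating a fixed peak would destroy isotropy, so we use
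$$
g_\xi=\sum_{m\in S(t_*)}\operatorname{sgn}(\phi_m(\xi))\,\phi_m,\qquad g_\xi(\xi)=\sum_{m\in S(t_*)}|\phi_m(\xi)|.
$$
A nonzero vector is a difference of two points of a given circle in at most two ways. Hence $\int\phi_m^4\le3$ (Zygmund, 1974), and Hölder's inequality gives $\int|\phi_m|\ge3^{-1/2}$.

It follows that $\xi\mapsto g_\xi(\xi)$ has mean at least $D_*/\sqrt3$. Its $L^2$ norm is at most $D_*$. By Cauchy–Schwarz, the set $\Omega=\{\xi:g_\xi(\xi)\ge D_*/2\}$ has measure at least $c_0=(3^{-1/2}-1/2)^2$.

On the other hand, $\|g_\xi\|_2^2\le D_*$ for each $\xi$, so $\{\theta:|g_\xi(\theta)|\ge D_*/4\}$ has measure at most $16/D_*$. We can thus choose $\xi_1,\dots,\xi_R\in\Omega$ successively, with $R\ge c_0D_*/16$, so that $|g_{\xi_i}(\xi_j)|<D_*/4$ for all $i<j$.

Fix $i<j$ and let $u=g_{\xi_j}-g_{\xi_i}$. Then $u(\xi_j)\ge D_*/4$. Also $\sum_h|u_h|\le D_*N^{o(1)}$, and $u_h=0$ unless $|h|\le KN^{o(1)}$. Testing on the unit vector $p^{-1/2}(\mathrm e(x\cdot\xi_j))_x$ and using (O), we obtain
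$$
\|T(u)\|\ge\Big|\sum_h\frac{p(h)}pu_h\mathrm e(h\cdot\xi_j)\Big|\ge\frac{D_*}4-\frac{KN^{o(1)}}{p_1\wedge p_2}D_*\ge\frac{D_*}8.
$$

Now set $f_j=1+\gamma t_*g_{\xi_j}$. By (6), $\|f_j-1\|_\infty\le t_*D_*N^{o(1)}\to0$, so $T(f_j)\in\mathscr I_\alpha(M)$. Moreover, $N\|f_j-1\|_2^2\le C\gamma^2L$ and $\log R\ge cL$, with $c,C$ independent of $\gamma$. For small $\gamma$, Lemma 5 gives risk of order at least $t_*^2D_*^2\asymp D_*L/N$. ∎

Theorems 4 and 7, together with (6), give the main result.

**Corollary 8** *Under (F),*
$$
\inf_{\hat\Sigma}\sup_{\mathscr I_\alpha(M)}\mathbb E\frac1p\|\hat\Sigma-\Sigma\|_F^2\asymp N^{-1+1/\alpha}(\log N)^{2^{1/\alpha-1}-1}.\tag{9}
$$
*Under (O), with $\alpha_*\approx3.227$ the root of $\alpha2^{1/\alpha}=4$ in $(2,\infty)$,*
$$
\inf_{\hat\Sigma}\sup_{\mathscr I_\alpha(M)}\mathbb E\|\hat\Sigma-\Sigma\|^2\asymp N^{-\frac{\alpha-2}{\alpha-1}}\times
\begin{cases}1,&2<\alpha\le\alpha_*,\\[2pt] (\log N)^{\frac{\alpha2^{1/\alpha}-4}{2(\alpha-1)}},&\alpha>\alpha_*.\end{cases}\tag{10}
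$$

The lower bound explains the transition. At frequency zero, a circle contributes $r(m)$ aligned terms, and the location of the peak is known. At a typical frequency, it contributes only about $\sqrt{r(m)}$, but the location can be hidden among polynomially many candidates. The first alternative is harder for $\alpha<\alpha_*$, and the second for $\alpha>\alpha_*$.

## 4. Comparisons

We compare these rates with those of tapering and of stationary models, and then consider fields defined on the whole plane.

### 4.1. Monotone Tapering

Let $\omega:\mathbb Z^2\to[0,1]$ be a deterministic function of $(|h_1|,|h_2|)$ that is nonincreasing in each argument. This covers double tapers and radial tapers of every bandwidth. Let $\hat\Sigma_\omega$ have entry $\omega(h)\tilde\mu_{|h|^2}/\sqrt{r(|h|^2)}$ at each admissible lag $h$, with the other entries arbitrary. The taper thus has the full benefit of averaging over circles.

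**Proposition 9** *Under (F), uniformly over such $\omega$,*
$$
\sup_{\mathscr I_\alpha(M)}\mathbb E\frac1p\|\hat\Sigma_\omega-\Sigma\|_F^2\gtrsim\big(N\sqrt L\big)^{-1+1/\alpha}.
$$
*This exceeds (9) by a positive power of $L$.*

**Proof** Let $k=\lceil(N\sqrt L)^{1/(2\alpha)}\rceil$. Suppose first that $\omega(k,k)\ge1/2$, so that $\omega\ge1/2$ on the disc of radius $k$. At $\Sigma=I$,
$$\operatorname{Var}\tilde\mu_m=\frac2{nr(m)}\sum_{|h|^2=m}\frac1{p(h)}\ge\frac2N.$$
By Landau (1908), $|\mathcal Q\cap[1,x]|\asymp x/\sqrt{\log x}$. Hence the risk is at least $ck^2/(N\sqrt L)$.

Otherwise, $\omega<1/2$ on $[k,2k]^2$. Take $\sigma(0)=1$, $\sigma(h)=\epsilon_{|h|^2}M(3k)^{-\alpha}$ for $0<|h|\le3k$, and $\sigma(h)=0$ beyond. By Lemma 6, some choice of signs gives a member of (1). Its squared bias per site is at least $ck^{2-2\alpha}$.

Both bounds have the stated order. The last assertion is the inequality $2^{-y}<1-y/2$ for $y=1-1/\alpha\in(0,1)$. ∎

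### 4.2. Stationarity and Rectangular Meshes

**Proposition 10** *In (1), replace isotropy by the requirement that $\sigma$ be even, or that it depend only on $(|h_1|,|h_2|)$. Under (F) and (O), respectively, the two minimax rates become $N^{-1+1/\alpha}$ and $(L/N)^{(\alpha-2)/(\alpha-1)}$.*

**Proof** Replace the circles by the sets $\{\pm h\}$ or $\{(\pm h_1,\pm h_2)\}$. Their sizes are at most four, so Lemma 1 holds with $\tau=1$ by counting lattice points in a disc. Also $\sum w\phi^2\le4W$ everywhere, so we may take $\mathfrak M$ empty and dispense with Lemmas 2 and 3. The remaining steps in the proofs of Theorems 4 and 7 use only that the sets are symmetric, partition $\mathbb Z^2\setminus\{0\}$, and each lie on a circle about the origin. ∎

If the squared ratio of the two mesh spacings is irrational, two lags have equal length only when $(|h_1|,|h_2|)$ agree. On such a mesh, isotropy therefore gives no improvement in rate over stationarity.

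### 4.3. Fields on the Plane

The rough covariances in Theorem 7 might appear to be artifacts of the lattice. In the following ranges they come from isotropic fields on $\mathbb R^2$. The proof is in Appendix E.

**Proposition 11** *Restrict (1) to those $\sigma$ that extend to a continuous radial positive definite function on $\mathbb R^2$. Then (10) still holds under (O), and (9) still holds under (F) when $\alpha>3$.*

## 5. Conclusions

Under (F) and (O), Euclidean isotropy improves the stationary rates for Gaussian block bandable matrices by exact fractional powers of $\log N$. The optimal estimators select circles by both radius and multiplicity, and the operator norm rate changes form at $\alpha2^{1/\alpha}=4$. Our estimators use the value of $\alpha$. We have not treated adaptation, covariances that are smooth or monotone in distance, or the Frobenius rate for fields on the whole plane when $\alpha\le3$.

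## Appendix A. Proof of Lemma 1

We adapt the logarithmic weighting argument of Wirsing (1961). The function $\rho=r/4$ is multiplicative. For a prime $\ell\equiv1\pmod4$, we have $\rho(\ell^k)=k+1$, and $\rho=1$ at the other prime powers in $\mathcal Q$. Put $J(m)=m\rho(m)^{-1/\alpha}$ on $\mathcal Q$. Then $J$ is multiplicative, $\sqrt m\le J(m)\le m$, and $b_m=2J(m)^{-\alpha/2}$. For the first claim, it suffices to show that
$$
E(X):=\#\{m:J(m)\le X\}\asymp X(\log X)^{\tau-1}.
$$

For $0<z\le1$, the Euler product gives
$$
\sum_mJ(m)^{-1-z}\asymp\exp\Big(2^{(1+z)/\alpha}\sum_{\ell\equiv1\,(4)}\ell^{-1-z}\Big)\asymp z^{-\tau},\tag{11}
$$
because the prime sum is $\frac12\log(1/z)+O(1)$. It follows that
$$B(X):=\sum_{J(m)\le X}J(m)^{-1}\asymp(\log X)^\tau.$$
For the upper bound, take $z=1/\log X$. For the lower bound, take $z=a/\log X$. The terms of (11) with $J(m)>X$ total at most $\exp(-a/2)\sum_mJ(m)^{-1-z/2}$, which is less than half of the sum when $a$ is a large constant.

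Next, write $\log J(m)$ as a sum over the prime powers $d$ exactly dividing $m$:
$$
\sum_{J(m)\le X}\log J(m)=\sum_{J(m')\le X}\ \sum_{\substack{d\in\mathcal Q\text{ a prime power}\\(d,m')=1,\ J(d)\le X/J(m')}}\log J(d).\tag{12}
$$
The primes $\ell\equiv1\pmod4$ with $J(\ell)\le y$ satisfy $\sum\log J(\ell)\asymp y$ for large $y$. The other prime powers with $J(d)\le y$ contribute $O(y^{2/3})$, since $J(\ell^k)\ge\ell^k/(k+1)$. So the inner sum is always $O(X/J(m'))$. It is at least $cX/J(m')$ when $J(m')\le\sqrt X$, because coprimality removes at most $\log m'\le\log X$ from the sum over primes.

Thus (12) lies between $cXB(\sqrt X)$ and $CXB(X)$. Its left side lies between $\frac13\{E(X)-E(X^{1/3})\}\log X$ and $E(X)\log X$. Since $E(X^{1/3})\le X^{2/3}$, the first claim follows.

Finally, since $\tau<1$,
$$
\sum_{b_m<t}b_m^s\le\sum_{j\ge0}(2^{-j}t)^sD(2^{-j-1}t)\lesssim t^sD(t)\sum_{j\ge0}2^{-j(s-2/\alpha)}.\qquad∎
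$$

## Appendix B. Proof of Lemma 2

Let $P$ be a trigonometric polynomial whose frequencies have length at most $4K$. Then
$$
|P(\theta)|^2\le\int|P(\xi)|^2\,\Gamma(\theta-\xi)\,d\xi,\qquad \Gamma(\xi)=CK^2(1+K\|\xi\|_{\mathbb T})^{-3}.\tag{13}
$$
Indeed, $P$ is reproduced by convolution with $\sum_h\Psi(h/K)\mathrm e(h\cdot\xi)$, where $\Psi$ is a smooth cutoff equal to one on the disc of radius 4. Poisson summation and Cauchy–Schwarz give (13). Summing (13) over a maximal $1/K$-separated subset of a level set gives the large sieve bound:
$$
\{|P|\ge s\}\text{ can be covered by }CK^2\|P\|_2^2/s^2\text{ balls of radius }1/K.\tag{14}
$$

Put $Q=C_1(\delta^{-1}\log K)^2$, with $C_1$ a large constant. We will use $O(Q^{14})$ balls. We may assume $K\ge Q^3$, since otherwise $O(Q^6)$ balls cover the torus.

*Decomposition by chord direction.* Expand each $\phi_m^2$ as a sum over pairs $h,h'$ on the circle. For $h\ne h'$, write $h-h'=gv$, where $g\neq0$ is an integer and $v$ is primitive, with one representative chosen from each pair $\pm v$. This gives
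$$
\sum_{m\le K^2}w_m\phi_m^2=W+\sum_vF_v,\qquad F_v(\theta)=\sum_{0<|g|\le2K/|v|}a_v(g)\,\mathrm e(gv\cdot\theta),
$$
where $a_v(g)=a_v(-g)\ge0$.

Given $h$ and $v$, there is at most one $h'$, so $\sum_ga_v(g)\le W$. Given $g$ and $v$, the point $h$ lies on the line $2h\cdot v=g|v|^2$, whose lattice points are $|v|$ apart. Therefore
$$
|F_v|\le W,\qquad a_v(g)\le4K/|v|,\qquad \|F_v\|_2^2\le(4K/|v|)^3.\tag{15}
$$
We treat three ranges of $|v|$. Outside the permitted balls, the first will contribute at most $W+\delta K^2/3$, and each of the others at most $\delta K^2/3$.

*The range $|v|\le Q$.* Suppose that these $O(Q^2)$ terms total more than $W+\delta K^2/3$. The largest has modulus at most $W$, so two of them have modulus at least $c\delta K^2/Q^2$. For $v\ne v'$, the frequencies $gv+g'v'$ are all distinct. Hence
$$\|F_vF_{v'}\|_2^2=\|F_v\|_2^2\|F_{v'}\|_2^2\le CK^6.$$
Apply (14) to each of the $O(Q^4)$ products. In total this uses $O(Q^{12}\delta^{-4})=O(Q^{14})$ balls.

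*The range $|v|>K/Q$.* The sum of these $F_v$ has $O(K^2)$ Fourier coefficients, each at most $4Q$. By (14), it exceeds $\delta K^2/3$ only within $O(Q^2\delta^{-2})$ balls.

*The range $Q<|v|\le K/Q$.* Split this range into $O(\log K)$ blocks $\mathcal V$, on each of which $U<|v|\le2U$ for some $U\in[Q,K/Q]$. With $\eta=c\delta/\log K$, it suffices to cover each set
$$E_{\mathcal V}=\Big\{\theta:\sum_{v\in\mathcal V}|F_v(\theta)|\ge\eta K^2\Big\}.$$
We use the Halász–Montgomery method (Montgomery, 1971).

Let $\mathcal R$ be the set of $\xi\in\mathbb T^2$ such that, for each coordinate $i$, some integer $1\le q_i\le Q$ satisfies $\|q_i\xi_i\|_{\mathbb T}\le Q/K$. This set is covered by $O(Q^6)$ balls. Choose a maximal family $\theta_1,\dots,\theta_R\in E_{\mathcal V}$ whose pairwise differences lie outside $\mathcal R$. The translates $\theta_j+\mathcal R$ cover $E_{\mathcal V}$, so it is enough to prove $R\le Q$.

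Let $G=\lceil4K/U\rceil$, and let $\Phi(x)=\sum_{|g|<G}(1-|g|/G)\mathrm e(gx)$ be the Fejér kernel. It satisfies $0\le\Phi(x)\le G\wedge(G\|x\|_{\mathbb T}^2)^{-1}$. Its coefficients are at least $1/2$ on the support of $a_v$. Write $|F_v(\theta_j)|=\pm F_v(\theta_j)$ and apply Cauchy–Schwarz in $g$. With (15), this gives
$$
\Big(\sum_j|F_v(\theta_j)|\Big)^2\le CG^3\sum_{j,j'}\Phi\big(v\cdot(\theta_j-\theta_{j'})\big).\tag{16}
$$

Let $\xi\notin\mathcal R$. By Dirichlet's theorem, one coordinate, say $\xi_1$, satisfies $|\xi_1-a/q|\le q^{-2}$ with $(a,q)=1$ and $Q<q\le K/Q$. As $v_1$ runs through $\lfloor q/2\rfloor$ consecutive integers, the points $v_1\xi_1$ are $1/(2q)$-separated modulo one. The sum of $\Phi$ over any translate of these points is $O(G+q)$. Consequently,
$$
\sum_{|v|\le2U}\Phi(v\cdot\xi)\lesssim U\Big(1+\frac Uq\Big)(G+q)=U^2G\Big(\frac1U+\frac1q+\frac q{UG}+\frac1G\Big)\lesssim\frac{U^2G}Q.
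$$
Sum (16) over $v\in\mathcal V$ and apply Cauchy–Schwarz in $v$. Since $UG\asymp K$,
$$
(R\eta K^2)^2\lesssim U^2G^3\big(RU^2G+R^2U^2G/Q\big)\lesssim K^4(R+R^2/Q).
$$
Thus $\eta^2\le C(1/R+1/Q)$, where $C$ does not depend on $C_1$. For large $C_1$, this forces $R\le Q$. ∎

## Appendix C. Proof of Lemma 3

We follow the idea of Kátai (1986), with multiplication by primes replaced by rational rotations. Identify $\mathbb Z^2$ with $\mathbb Z[i]$, and let $\varphi(q)=|(\mathbb Z[i]/q)^\times|$, so that $\varphi(q)\gtrsim q^{3/2}$.

We use the following consequence of the prime number theorem of Mitsui (1956). Fix $A>0$ and let $x$ be large. Take a positive integer $q\le(\log x)^A$, a reduced residue class modulo $q$ in $\mathbb Z[i]$, and a sector of angle $\beta\ge(\log x)^{-A}$. Then
$$
\#\{\text{Gaussian primes }v\text{ in the class and the sector, with }|v|^2\le x\}\le\frac{C_A\,\beta x}{\varphi(q)\log x}.\tag{17}
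$$

Let $V=\sum_{m\le K^2}\phi_m(\theta)^2$ and $Y=(H(\theta)\wedge\log K)^{1/2}$. Since $V\le CK^2$ always holds, we may assume that $Y$ is large.

Let $\mathcal P$ be the set of Gaussian primes in the open first quadrant with
$$\exp\sqrt{\log K}\le|v|^2\le K^{1/10}.$$
They are primitive vectors and are pairwise coprime. Mertens' theorem for primes $\equiv1\pmod4$ gives $\Lambda:=\sum_{\mathcal P}|v|^{-2}\asymp\log\log K$. It therefore suffices to prove
$$
V\lesssim K^2(1/\Lambda+1/Y).\tag{18}
$$

*Averaging over rotations.* Let $\mathcal B=\{h:0<|h|\le K\}$ and $d(h)=\#\{v\in\mathcal P:v\mid h\}$. For $1\le|z|\le K$, the set $\mathcal B$ contains $\pi K^2/|z|^2+O(K)$ multiples of $z$. Expanding the square gives
$$
\sum_{h\in\mathcal B}(d(h)-\Lambda)^2\lesssim K^2\Lambda+K|\mathcal P|^2\lesssim K^2\Lambda.
$$

Let $\Pi$ be the orthogonal projection of $\ell^2(\mathcal B)$ onto the radial functions, and let $\chi(h)=\mathrm e(h\cdot\theta)$. Then $V=\|\Pi\chi\|_2^2$. Define $\chi_v(\bar va)=\chi(va)$ on multiples of $\bar v$, and $\chi_v=0$ elsewhere. Since $|\bar va|=|va|$, we have $\Pi\sum_v\chi_v=\Pi(d\chi)$. Also $\|\chi_v\|_2^2\lesssim K^2/|v|^2$. Therefore
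$$
\Lambda^2V\le2\|d-\Lambda\|_2^2+2\Big\|\sum_v\chi_v\Big\|_2^2\lesssim K^2\Lambda+\sum_{v\ne v'}|\langle\chi_v,\chi_{v'}\rangle|.\tag{19}
$$

For $v\ne v'$, the number $g=2\operatorname{Im}(v\bar v')$ is a nonzero integer. Sum over the common multiples $\bar v\bar v'a$, and use the invariance of a disc under multiplication by $i$. This gives
$$
|\langle\chi_v,\chi_{v'}\rangle|=\Big|\sum_{0<|a|\le K/|vv'|}\mathrm e(a\cdot g\theta)\Big|\lesssim\frac{K^2}{|vv'|^2}\Big(1\wedge\frac{|vv'|}{K\|g\theta\|_{\mathbb T}}\Big),
$$
where the last step sums geometric series along rows or columns.

Call the pair *resonant* if $\|g\theta\|_{\mathbb T}\le Y|vv'|/K$. The other pairs contribute $O(K^2\Lambda^2/Y)$ to (19). So (18) follows once we show that, for each fixed $v$,
$$
\sum_{v':\,(v,v')\text{ resonant}}|v'|^{-2}\lesssim\Lambda/Y.\tag{20}
$$

*Resonant pairs.* A resonant pair gives a point $\theta_0\in g^{-1}\mathbb Z^2/\mathbb Z^2$ with
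$$|g|\,\|\theta-\theta_0\|_{\mathbb T}\le Y|vv'|/K\le K^{-4/5}.$$
Since $|g|\le2K^{1/10}$, distinct rational points with such denominators are at least $K^{-1/5}/4$ apart. Hence $\theta_0$ is the same for all resonant pairs. Let $q$ be its order in $\mathbb T^2$. Every resonant pair then satisfies
$$
q\mid2\operatorname{Im}(v\bar v'),\qquad 2|\sin\angle(v,v')|\,K\|\theta-\theta_0\|_{\mathbb T}\le Y.
$$
As $Y^2\le H(\theta)\le2+q+K\|\theta-\theta_0\|_{\mathbb T}$, one of the last two terms is at least $Y^2/3$.

If $K\|\theta-\theta_0\|_{\mathbb T}\ge Y^2/3$, then $v'$ lies in a sector of angle $C/Y$ about $v$. Summing (17) over dyadic ranges of $|v'|^2$ gives (20).

If $q\ge Y^2/3$, put $q'=q/\gcd(q,2)$. Then $v'$ lies in the lattice $\{z:q'\mid\operatorname{Im}(v\bar z)\}$. Since $v$ is primitive, this lattice has index $q'$ and is a union of $q'$ residue classes modulo $q'$. There are two cases.

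- If $q'\le(\log K)^2$, all elements of $\mathcal P$ are coprime to $q'$. Dyadic summation of (17), with $A=4$, bounds the sum in (20) by $C\Lambda q'/\varphi(q')\lesssim\Lambda/Y$.
- If $q'>(\log K)^2$, the lattice has $O(1+U^2/q')$ points of length at most $U$ that are primitive in $\mathbb Z^2$. Indeed, if its points in that disc are collinear, at most two are primitive. Otherwise we can triangulate their convex hull with triangles of area at least $q'/2$. Dyadic summation bounds the sum in (20) by $C\{\exp(-\sqrt{\log K})+(\log K)/q'\}\lesssim1/Y$.

This proves (20), and hence the lemma. ∎

## Appendix D. Proof of Theorem 4

For real coefficients $c=(c_m)$ on admissible circles, possibly including $m=0$, we can write
$$
\sum_mc_m\tilde\mu_m=\operatorname{tr}(A\tilde\Sigma),\qquad A_{xy}=\frac{c_m}{\sqrt{r(m)}\,p(x-y)}\quad\text{when }|x-y|^2=m.\tag{21}
$$

**Frobenius norm.** For any $u,a\in\mathbb Z^2$, one of $|u|$ and $|u+a|$ is at least $|a|/2$. Cauchy–Schwarz therefore gives $\sum_u|\sigma(u)\sigma(u+a)|\lesssim(1+|a|)^{1-\alpha}$. Applying (21) to a single circle, we get
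$$
\operatorname{Var}\tilde\mu_m=\frac2n\operatorname{tr}(A\Sigma A\Sigma)\lesssim\frac1{Nr(m)}\sum_{|h|^2=|h'|^2=m}(1+|h-h'|)^{1-\alpha}.
$$
We now use an observation of Jarník (1926). Three lattice points on the circle span a triangle of area at least $1/2$, so the product of its sides is at least $2\sqrt m$. Hence at most one other point of the circle lies at distance less than $m^{1/6}$ from $h$. For each $h$, the sum over $h'$ is thus at most $2+r(m)m^{-(\alpha-1)/6}\le C$. So $\operatorname{Var}\tilde\mu_m\le C/N$, and the same bound is immediate for $m=0$.

With $t=N^{-1/2}$, (2) and Lemma 1 give
$$
\mathbb E\frac1p\|\hat\Sigma_F-\Sigma\|_F^2\lesssim\frac{1+D(t)}N+\sum_{b_m<t}b_m^2\lesssim\frac{D(t)}N\asymp N^{-1+1/\alpha}L^{\tau-1}.
$$

**Operator norm.** Since $\alpha>2$, we have $\|\Sigma\|\le C$. If $c$ is supported on $m\le K^2$, the matrix in (21) satisfies $\|A\|_F\le2|c|/\sqrt p$. Its row sums give $\|A\|\le CK|c|/p$. Diagonalize $\Sigma^{1/2}A\Sigma^{1/2}$ and apply Bernstein's inequality for weighted chi-square variables. For $2\le k\le L$, this yields
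$$
\Big(\mathbb E\Big|\sum_mc_m(\tilde\mu_m-\mu_m)\Big|^k\Big)^{1/k}\lesssim|c|\Big(\sqrt{\frac kN}+\frac{kK}N\Big)\lesssim|c|\sqrt{\frac kN},\tag{22}
$$
because $LK^2\le N$.

By (2), it suffices to bound $\mathbb E\|\hat f-f\|_\infty^2$. Lags longer than $K$ contribute $O(K^{4-2\alpha})=O(K^2/N)$, and $\tilde\mu_0$ contributes $O(1/N)$. We bound the remaining terms off $\mathfrak M$ and on $\mathfrak M$ in turn.

*Off $\mathfrak M$.* Lemma 1 with $s=1$ gives $W\lesssim D_*$. By Cauchy–Schwarz and (6), the squared bias from the discarded circles is at most
$$
\Big(Mt_*\sum_{m\le K^2}w_m|\phi_m(\theta)|\Big)^2\le M^2t_*^2W\Big(2W+\frac{K^2}L\Big)\lesssim\frac{D_*L+K^2}N.
$$
At each $\theta\notin\mathfrak M$, the stochastic term has the form in (22), with $|c|^2\le2W+K^2/L$. Choose an $N^{-3}$-net of $\mathbb T^2\setminus\mathfrak M$ inside that set, with $O(N^6)$ points. By (22) with $k=L$, the expected squared maximum over the net is $O((D_*L+K^2)/N)$.

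The gradient of the stochastic term is at most $2\pi K\sum_{m\le K^2}\sqrt{r(m)}\,|\tilde\mu_m-\mu_m|$. This has root mean square $O(K^3/\sqrt N)=O(N)$, so the discretization error is negligible.

*On $\mathfrak M$.* We may assume that $\mathfrak M$ is nonempty. The remaining error is $Z=\sum_{m\le K^2}(\tilde\mu_m-\mu_m)\phi_m$. Let $\Gamma^*(\xi)=\sup_{\theta\in\mathfrak M}\Gamma(\theta-\xi)$. Then $\Gamma^*\le CK^2$, and Lemma 2 with $\delta=1/L$ gives $\int\Gamma^*\lesssim(\log K)^{56}$. By (13), for any $\lambda>0$,
$$
\sup_{\mathfrak M}Z^2\le C\lambda^2+\int Z(\xi)^2\,\mathbf 1\{|Z(\xi)|>\lambda\}\,\Gamma^*(\xi)\,d\xi.\tag{23}
$$

At the point $\xi$, take $k=56\log(H(\xi)\wedge\log K)$, which lies in $[2,L]$. Let $\lambda=C_2K/\sqrt N$, with $C_2$ a large constant. Lemma 3 and (22) give $(\mathbb E|Z(\xi)|^k)^{1/k}\le\lambda/3$. Hence
$$
\mathbb E\,Z(\xi)^2\mathbf 1\{|Z(\xi)|>\lambda\}\le\lambda^23^{-k}\le\lambda^2\big\{H(\xi)^{-56}+(\log K)^{-56}\big\}.
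$$
Finally,
$$
\int H^{-56}\le\sum_{q\ge1}q^2\int_{\mathbb R^2}(q+K|x|)^{-56}\,dx\lesssim K^{-2}.
$$
Taking expectations in (23) gives $\mathbb E\sup_{\mathfrak M}Z^2\lesssim\lambda^2\asymp K^2/N$. ∎

## Appendix E. Proof of Proposition 11

Only the lower bounds need proof. The function $\psi$, which gives the identity matrix, and the function (8) are already positive definite on $\mathbb R^2$. This settles (10) for $2<\alpha\le\alpha_*$.

Since $\alpha_*>3$, it remains to extend the other alternatives of Theorem 7 when $\alpha>3$. Each is finitely supported, has $\sigma(0)=1$, and takes a value $\sigma_m$ with $|\sigma_m|\le\gamma m^{-\alpha/2}$ on the circle $|h|^2=m$.

Take a smooth function $\zeta$ supported in $(-1/2,1/2)$ with $\zeta(0)=1$. Put $u_m(x)=\zeta(|x|^2-m)$ and $u=\sum_m\sigma_mu_m$. Then $u=\sigma$ on $\mathbb Z^2\setminus\{0\}$, and $u(0)=0$. The Fourier transform of $u_m$ is
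$$\widehat{u_m}(y)=\pi\int\zeta(s-m)J_0(\sqrt s\,|y|)\,ds,$$
where the Bessel function satisfies $|J_0(z)|\le1\wedge z^{-1/2}$. We apply the same formula to $\Delta u_m$, which is radial, is $O(m)$, and is supported in the same annulus. Together these give
$$
|\widehat{u_m}(y)|\lesssim\min\{1,\ m^{-1/4}|y|^{-1/2},\ m^{3/4}|y|^{-5/2}\}.
$$
Let $s_0$ be the supremum of $|\hat u|$ on $|y|\le1$, and let $s_j$ be its supremum on $2^{j-1}<|y|\le2^j$ for $j\ge1$. Then
$$
\sum_{j\ge0}4^js_j\lesssim\sum_m|\sigma_m|\sqrt m\lesssim\gamma.
$$

We have $\hat\psi\ge0$ everywhere. Since $\psi$ is nonnegative and supported in the unit disc, also $\hat\psi\ge c_1>0$ on $|y|\le1$. Thus
$$u_0(x)=c_1^{-1}\sum_{j\ge0}4^js_j\,\psi(2^jx)$$
is continuous and radial, vanishes for $|x|\ge1$, and satisfies $\widehat{u_0}\ge|\hat u|$. For small $\gamma$, we have $u_0(0)\le1$. The function $u+u_0+(1-u_0(0))\psi$ then has nonnegative Fourier transform and agrees with $\sigma$ on $\mathbb Z^2$. ∎
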